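# The Sample Complexity of Communication-Efficient Multitask Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ machines, each learning its own linear predictor in $p$ dimensions, when the predictors share a support of size $s$. Wang, Kolar and Srebro asked whether the centralized sample complexity can be reached with little communication and without restricted eigenvalue conditions. For norm-bounded predictors it can: one message of $2p$ bits per machine gives the group lasso guarantee. For predictors that are only sparse it cannot, and we determine the loss. For Gaussian designs with condition number $\kappa$, over a wide range of parameters, the optimal sample size per task is of order $s\log p\cdot\min\{\kappa/m,\,1/\log m\}$ for every budget between $2p$ and $ps^{0.99}$ bits per machine. The centralized sample size is $s\log p/m$ for every $\kappa$.

## 1 Introduction

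Related tasks can share the cost of finding the relevant variables. A single task needs about $s\log p$ samples to learn an $s$-sparse predictor in dimension $p$. If $m$ tasks have the same support and their data are pooled, each needs only $s(1+\log p/m)$ samples. When the goal is prediction, neither statement requires a well-conditioned design.

Wang, Kolar and Srebro [27] introduced the distributed version of this problem, with one task per machine. Their estimator sends one vector per machine and matches the group lasso under restricted eigenvalue and coherence conditions. They asked whether a communication-efficient method can reach the multitask sample complexity without such conditions, or whether improving on local learning then requires heavy communication.

There are two standard ways to remove conditions on the design, and we answer the question for both. The first is to bound the $\ell_1/\ell_2$ norm of the predictors, as in the design-free analysis of the group lasso. Here we give a polynomial-time protocol that attains the centralized guarantee, with each machine sending $2p$ bits once.

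The second is to assume only shared sparsity. Here we find the optimal sample complexity, shown in Table 1. Under limited communication, the $m$-fold benefit of sharing shrinks in proportion to the condition number until it reaches $\log m$, and then stays there. Recovering the full benefit takes about $sp$ bits, which is roughly the size of a machine's data set. The lower bound allows unlimited interaction and computation.

| Approach | Bits per machine | Samples per task |
|---|---|---|
| Local | $0$ | $s\log p$ |
| Best distributed protocol | any budget from $2p$ to $ps^{0.99}$ | $s\log p\cdot\min\{\kappa/m,\ 1/\log m\}$ |
| Centralized | $O(sp\log^2p)$ | $s\log p/m$ |

*Table 1: Samples necessary and sufficient, up to constants, for constant prediction error, in the range of Theorem 1.*

## 2 Distributed Learning and Communication

Most guarantees for distributed sparse regression start from an accurate local estimator [18, 27, 29]. They assume a restricted eigenvalue condition on each machine, and so need at least $s\log p$ local samples. We are interested in smaller samples, where no machine can learn alone. Distributed first-order methods avoid design conditions, but their guarantees need a number of vectors per machine that grows polynomially with the inverse accuracy [28]. For design-free centralized rates, see [20, 24].

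Lower bounds for sparse estimation [5, 25, 26] show that messages much shorter than one vector are harmful. They do not separate one vector per machine from the whole data set. Superlinear bounds are known for other problems, including communication for detecting weak correlations [9] and memory for learning sparse parities [16]. Our hard instance hides the signal in a sparse direction of small variance. This idea was used for conditional computational lower bounds in [6, 15], while our bound is unconditional. Its proof combines a corruption bound in the style of Razborov [23], an information direct sum in the style of [4], and the geometric power allocation of sparse superposition codes [10].

Our protocol draws on online multitask and lifelong learning [2, 8, 11]. It passes a state from machine to machine, as in [1], and uses the second-order exponential weights of Koolen and van Erven [17]. For ill-conditioned designs we use feature adaptation, following Kelner, Koehler, Meka and Rohatgi [14]. Their Theorem 3.2 is the closest precursor of our dictionary. It gives $2^{O(s^2)}\kappa^{2s+1}p$ features such that every sparse predictor has correlation $3^{-s-1}$ with one of them. We cannot afford any loss exponential in $s$, and we do not know the covariance. Our construction borrows the ideas of expander decomposition [12] and of counting through a random generating process [13].

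## 3 Preliminaries

Write $L=\log p$, $|\cdot|$ for the Euclidean norm, and $\|v\|_Q^2=v^TQv$. The letters $c,C$ denote positive absolute constants. Machine $t\in[m]$ holds $n$ independent samples $(x,y)$ from task $t$, independently of the other machines.

In a *protocol*, machines write bits on a public board, using public and private randomness. The board and the public randomness determine who writes next and when to stop. Machine $t$ then outputs any $\hat\beta_t\in\mathbb R^p$, computed from its data and the board. This model includes master–worker protocols with free messages from the master.

**Norm-bounded setting.** The task distributions are arbitrary, subject to the scaling $\mathbb Ee^{|x_j|}\le2$ for all $j$. The loss is convex and 1-Lipschitz in the prediction, with finite risks $\mathcal L_t(\beta)=\mathbb E\,\mathrm{loss}(\langle\beta,x\rangle,y)$. We compete with matrices $B=(\beta_1,\dots,\beta_m)$ whose rows satisfy $\sum_j|B_j|\le R\sqrt m$.

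**Sparse setting.** The class $\mathcal P(s,\kappa)$ consists of the models
$$y_t=X_t\beta_t^*+\epsilon_t,\qquad \epsilon_t\sim N(0,I_n),\qquad t=1,\dots,m.$$
The rows of $X_t$ are $N(0,\Sigma_t)$, independent of the noise, with unknown $\kappa^{-1}I\preceq\Sigma_t\preceq I$. All $\beta_t^*$ are supported in one set $S$ of size $s$, and $\|\beta_t^*\|_{\Sigma_t}\le1$. The prediction error is
$$\mathrm{Err}=\frac1m\sum_t\mathbb E\min\{1,e_t\},\qquad e_t=\|\hat\beta_t-\beta_t^*\|_{\Sigma_t}^2 .$$
The truncation is at the error already guaranteed by the zero predictor. Let $n^*(b)$ be the least $n$ for which some protocol with at most $b$ bits per machine has $\mathrm{Err}\le1/4$ throughout $\mathcal P(s,\kappa)$.

The two baselines follow from standard arguments, given in Appendix D.

**Proposition 1.** *Let $p$ be large, $s\le p^{1/8}$, $m\le L$ and $1\le\kappa\le p$. Then $n^*(0)\asymp sL$, and $n^*(b)\asymp sL/m$ for all $b\ge CspL^2/m$.*

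Beyond $m=L$, the centralized sample complexity stays of order $s$. Thus $m\le L$ is the whole range in which additional tasks improve it.

## 4 Methodology

Each worker receives weights on the $p$ coordinates, learns its task with them as a prior, and passes on a rounded posterior.

For each coordinate $j$, worker $t$ has a finite nonempty list $\mathcal D_{tj}$ of vectors in $\mathbb R^p$. Its elements have lengths $\ell(\phi)$ satisfying $\sum_{\phi\in\mathcal D_{tj}}e^{-\ell(\phi)}\le1$. This *dictionary* is never communicated. The *plain* dictionary has only the $j$-th basis vector in $\mathcal D_{tj}$, with length $0$. Let $\mathcal A=n^{-1/2}\mathbb Z\cap[-\frac12,\frac12]$.

> **Algorithm 1: Weight passing, with scale $\lambda>0$.**
>
> **Workers:** for $t=1,\dots,m$, starting from $q_{1j}=1/p$:
>
> 1. For $j\in[p]$, $\phi\in\mathcal D_{tj}$ and $a\in\mathcal A$, set $W_0(j,\phi,a)=\frac12q_{tj}e^{-\ell(\phi)-na^2}$.
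> 2. For $i=1,\dots,n$, let $\beta_{ti}$ be the $W_{i-1}$-weighted average of $\lambda a\phi$. Let $z_{ti}=-d_{ti}x_{ti}$, where $d_{ti}$ is a subgradient of $\mathrm{loss}(\cdot,y_{ti})$ at $\langle\beta_{ti},x_{ti}\rangle$. Set $W_i=W_{i-1}\exp(a\langle\phi,z_{ti}\rangle-2a^2)$.
> 3. Output $\hat\beta_t=\frac1n\sum_i\beta_{ti}$.
> 4. Let $\bar q_j$ be the fraction of $W_n$ carried by coordinate $j$. Send the integers $k_j=\max\{0,\lceil\log_2(p\bar q_j)\rceil\}$ in unary.
>
> **Master:** forward the message to worker $t+1$, who sets $q_{t+1,j}=2^{k_j}/(3p)$.

Since $k_j\le p\bar q_j$, a message has at most $2p$ bits. Since $p\bar q_j\le2^{k_j}\le1+2p\bar q_j$,
$$q_{t+1,j}\ge\bar q_j/3,\qquad\sum_jq_{t+1,j}\le1.\tag{1}$$

**Extension to ill-conditioned designs.** In the sparse setting, large coefficients can nearly cancel. Each worker therefore adds the cancelling combinations to its dictionary.

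Let $n_1=\lfloor n/2\rfloor$ and $D=D_0p^{4s/n_1}$, where $D_0$ is a large absolute constant. From the first $n_1$ rows $X_t'$ of its design, worker $t$ picks any matrix $\kappa^{-1}I\preceq Q\preceq I$ such that
$$D^{-1}\|v\|_Q\le|X_t'v|/\sqrt{n_1}\le D\|v\|_Q\quad\text{for all $s$-sparse }v.\tag{2}$$
If there is none, it takes $Q=I$. Put
$$M=4\kappa D^4n/s,\qquad\eta=\frac1{\kappa\log_2(sM)}.$$
Call a nonzero $u\in\mathbb Z^p$ *connected* if every splitting $u=u'+u''$ into vectors with disjoint supports satisfies
$$|\langle u',Qu''\rangle|\ge\eta\min\{|u'|^2,|u''|^2\}.$$
The *adapted* list $\mathcal D_{tj}$ has one entry for each connected $u$ with $u_j\ne0$, $\|u\|_0\le s$ and $|u|^2\le sM$. The entry and its length are
$$\phi_u=\frac u{2D^2\|u\|_Q},\qquad\ell(\phi_u)=2\|u\|_0\log\frac{8|u|^2}{\eta\|u\|_0}.\tag{3}$$
Lemma 4 shows that these lengths are admissible. The workers run Algorithm 1 with the absolute loss on their remaining samples.

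## 5 Theoretical Analysis

Our main result is the following. All proofs are in the appendix.

**Theorem 1.** *Fix $\alpha\in(0,1/8]$ and let $p\ge p_0(\alpha)$. Suppose that $p^\alpha\le s\le p^{1/8}$, $2\le m\le\log p$ and $1\le\kappa\le e^{\sqrt{\log p}}$. For every budget $2p\le b\le ps^{1-\alpha}$,*
$$n^*(b)\asymp s\log p\cdot\min\Big\{\frac\kappa m,\ \frac1{\log m}\Big\},$$
*with constants depending only on $\alpha$.*

Compare this with Proposition 1. For large $m$, communication-efficient learning matches centralized learning only when $\kappa$ is bounded. Some assumption like those of [27] is therefore necessary. However, local learning can always be beaten in this range, by a factor of order $\log m$.

The logarithm has a simple explanation. Hiding the signal in a direction of variance $1/\kappa$ divides its squared correlations with individual features by $\kappa$. But each sample then reveals about $\log\kappa$ nats to a local exhaustive search. Defeating $m$ machines that pool their correlations takes $\kappa\approx m$.

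Theorem 1 follows from three results that hold more generally. The first settles the norm-bounded setting.

**Theorem 2.** *For all $m,n,p$, Algorithm 1 with the plain dictionary and a suitable $\lambda$ runs in polynomial time. For every $B$ with $\sum_j|B_j|\le R\sqrt m$, it satisfies*
$$\frac1m\sum_t\big(\mathbb E\mathcal L_t(\hat\beta_t)-\mathcal L_t(\beta_t)\big)\le4R\sqrt{\frac1n\Big(5+\frac{\log p}m\Big)}.$$

Up to a constant, this is the Rademacher bound for the centralized group lasso with bounded features (see, e.g., [20]). If the $\beta_t$ share $s$ coordinates and $|\beta_t|\le1$, we may take $R=\sqrt s$. Excess risk $\varepsilon$ then needs $O(s(1+\log p/m)/\varepsilon^2)$ samples, whatever the correlations between features. The theorem covers the logistic, hinge and absolute losses.

With the adapted dictionary, the dependence on the condition number becomes logarithmic.

**Theorem 3.** *Let $p\ge3$ and $n\ge32s$. With the adapted dictionary and a suitable $\lambda$, throughout $\mathcal P(s,\kappa)$,*
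$$\mathrm{Err}\le Cp^{60s/n}\sqrt{\frac sn\Big(\log\frac{\kappa Ln}s+\frac Lm\Big)}+\frac mp.$$

The third result is the converse.

**Theorem 4.** *There are absolute constants $c_0,p_0$ with the following property. Let $p\ge p_0$, $(mL)^5\le s\le p^{1/8}$, $40\le\kappa\le p^{1/8}$ and $1/L\le\varepsilon\le1/8$. Suppose that*
$$n\le\bar n:=c_0\,sL\min\Big\{\frac{\varepsilon^2\kappa}m,\ \frac1{\log\kappa}\Big\}.$$
*Then every protocol that writes at most $c_0\,sp^{1-\varepsilon}/(m^3L^2)$ bits in total has $\mathrm{Err}\ge1/2$ on some member of $\mathcal P(s,\kappa)$ in which all tasks are identical.*

For a polylogarithmic condition number, these results locate the communication threshold up to logarithmic factors.

**Corollary 1.** *Let $p$ be large, $m=\lfloor L\rfloor$, $\kappa=L^3$ and $L^{10}\le s\le p^{1/8}$. Then*
$$n^*(b)\asymp\frac{s\log p}{\log\log p}\quad\text{for }2p\le b\le\frac{sp}{L^7},\qquad n^*(b)\asymp s\quad\text{for }b\ge CspL.$$

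## 6 Discussion

The answer to the question of [27] depends on what replaces the design conditions. A norm bound allows full sharing with $2p$ bits per machine. Under sparsity alone, the worst-case benefit of $m$ tasks is only $\log m$, unless nearly a whole data set is sent.

Our results have limits. The workers speak once but in turn, whereas in [27] they speak simultaneously. The adapted dictionary takes exponential time to build. Theorem 1 concerns a fixed accuracy and $s\le p^{1/8}$. Its lower bound holds for all larger $\kappa$ as well, but we do not know whether any benefit survives when $\kappa$ is polynomial in $p$ or unbounded.

# Appendix

The known facts (K1)–(K5) used below are stated in Appendix E.

## A Proof of Theorem 2

We first prove a bound for general dictionaries.

**Lemma 1.** *Fix dictionaries such that $\mathbb Ee^{|\langle\phi,x\rangle|}\le2$ under task $t$, for all $t,j$ and $\phi\in\mathcal D_{tj}$. Let $\beta_t^\circ=\sum_{j\in S}B_{jt}\phi_{tj}$, where $S\subseteq[p]$ and $\phi_{tj}\in\mathcal D_{tj}$. Suppose a positive probability vector $\omega$ on $S$ satisfies*
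$$\sum_{j\in S}|B_j|^2/\omega_j\le mR^2,\qquad\sum_{j\in S}\omega_j\sum_t\ell(\phi_{tj})\le m\Gamma.$$
*Put $\Gamma'=\Gamma+5+L/m$ and $\lambda=R\sqrt{3n/\Gamma'}$. Then*
$$\frac1m\sum_t\big(\mathbb E\mathcal L_t(\hat\beta_t)-\mathcal L_t(\beta_t^\circ)\big)\le4R\sqrt{\Gamma'/n}.$$

*Proof.* Let $Z_t$ be the total mass of $W_n$ on worker $t$. We bound $\sum_t\mathbb E\log Z_t$ from both sides.

Condition on everything before sample $(t,i)$, and put $\zeta=\langle\phi,z_{ti}\rangle$. Then $\mathbb Ee^{|\zeta|}\le2$ and $|\mathbb E\zeta|\le1$. For $|a|\le1/2$ we have $e^{a\zeta}\le1+a\zeta+a^2(e^{|\zeta|}-1)$, so
$$\mathbb Ee^{a\zeta}\le1+a\mathbb E\zeta+a^2\le(1+a\mathbb E\zeta)e^{2a^2}.$$
Average this with the weights $W_{i-1}$ and use $\log x\le x-1$. The expected increase of the logarithm of the total mass is at most $\mathbb E\langle\beta_{ti},z_{ti}\rangle/\lambda$. The initial mass is at most 1, by (1) and $\sum_{k\in\mathbb Z}e^{-k^2}\le2$. Hence
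$$\lambda\sum_t\mathbb E\log Z_t\le\sum_{t,i}\mathbb E\langle\beta_{ti},z_{ti}\rangle.\tag{4}$$

Now fix $j\in S$ and let $\Theta_{jt}=\sum_i\mathbb E\langle\phi_{tj},z_{ti}\rangle\in[-n,n]$. By (1), $q_{t+1,j}\ge W_n(j,\phi_{tj},a)/(3Z_t)$ for every $a\in\mathcal A$. Taking logarithms and expectations,
$$\mathbb E\log Z_t\ge\mathbb E\log\frac{q_{tj}}{q_{t+1,j}}+a\Theta_{jt}-3na^2-\ell(\phi_{tj})-\log6.$$
Choose $a$ by rounding $\Theta_{jt}/(6n)$ toward zero, so that $a\Theta_{jt}-3na^2\ge\Theta_{jt}^2/(12n)-3$. Sum over $t$, using $q_{1j}=1/p$ and $q_{m+1,j}\le1$. Then average over $j\sim\omega$ to get
$$\sum_t\mathbb E\log Z_t\ge\sum_j\frac{\omega_j|\Theta_j|^2}{12n}-m\Gamma'.\tag{5}$$

The vector $\beta_{ti}$ is independent of sample $(t,i)$. By convexity, (4) and (5),
$$\begin{aligned}n\sum_t\big(\mathbb E\mathcal L_t(\hat\beta_t)-\mathcal L_t(\beta_t^\circ)\big)&\le\sum_{t,i}\mathbb E\langle\beta_t^\circ-\beta_{ti},z_{ti}\rangle\\&\le\sum_j\Big(\langle B_j,\Theta_j\rangle-\frac{\lambda\omega_j|\Theta_j|^2}{12n}\Big)+\lambda m\Gamma'\\&\le\frac{3nmR^2}\lambda+\lambda m\Gamma'.\end{aligned}$$
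Substitute $\lambda$ and divide by $mn$. ∎

Theorem 2 follows by taking $S$ to be the set of nonzero rows, $\omega_j\propto|B_j|$ and $\Gamma=0$. If $B=0$, any $S$ and $\omega$ will do. With the plain dictionary, each worker performs $O(pn^{3/2})$ operations.

## B Proof of Theorem 3

**Lemma 2.** *With probability at least $1-1/p$, condition (2) holds for $Q=\Sigma_t$.*

*Proof.* Fix a support of size $s$. After whitening, the claim is that an $n_1\times s$ standard Gaussian matrix $A$ has all singular values in $[\sqrt{n_1}/D,\,D\sqrt{n_1}]$. This holds if $\|A\|\le D\sqrt{n_1}$ and $|Az|\ge2\sqrt{n_1}/D$ for every $z$ in a $D^{-2}$-net of the sphere. By (K1) and $s\le n_1/8$, the failure probability is at most
$$e^{-(D-2)^2n_1/2}+(3D^2)^{n_1/8}(2\sqrt e/D)^{n_1}\le D^{-n_1/2}\le p^{-2s}$$
when $D_0$ is large. Take a union bound over at most $p^s$ supports. ∎

**Lemma 3.** *Every $v\in\mathbb Z^p$ with $|v|^2\le sM$ is a sum of connected vectors $u_i$ with disjoint supports, such that $\sum_i\|u_i\|_Q^2\le2\|v\|_Q^2$.*

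*Proof.* Among all splittings of $v\ne0$ into nonzero vectors with disjoint supports, minimize
$$\sum_i\big(\|u_i\|_Q^2+\eta|u_i|^2\log_2|u_i|^2\big).$$
All terms are nonnegative. The trivial splitting has value at most $\|v\|_Q^2+|v|^2/\kappa\le2\|v\|_Q^2$, which gives the norm bound.

Suppose a part splits as $u'+u''$, with $|u'|^2=\mu'$ and $|u''|^2=\mu''$. Let $H_2$ be the binary entropy in bits. Minimality gives
$$-2\langle u',Qu''\rangle\ge\eta(\mu'+\mu'')H_2\Big(\frac{\mu'}{\mu'+\mu''}\Big)\ge2\eta\min\{\mu',\mu''\}.$$
So every part is connected. ∎

**Lemma 4.** *For each $j$, the lengths (3) satisfy $\sum_ue^{-\ell(\phi_u)}\le1$, where the sum is over connected $u$ with $u_j\ne0$.*

*Proof.* We describe a random process that outputs each such $u$ with probability at least $e^{-\ell(\phi_u)}$.

The process first selects coordinate $j$. Each selected coordinate receives the value $z\in\mathbb Z\setminus\{0\}$ with probability $1/(4z^2)$. After each assignment, the process outputs its current vector $u'$ with probability $1/2$. Otherwise it selects a new coordinate $i\notin\mathrm{supp}(u')$ with probability $(Qu')_i^2/|u'|^2$. These probabilities sum to at most 1, because $\|Q\|\le1$. On any leftover probability the process aborts.

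Fix a target $u$, with $k=\|u\|_0$ and $\mu=|u|^2$. Suppose $u'$ is the restriction of $u$ to $d$ coordinates of its support, $1\le d<k$, and put $u''=u-u'$. By Cauchy–Schwarz and connectedness, the next selection falls in $\mathrm{supp}(u'')$ with probability at least
$$\frac{\langle Qu',u''\rangle^2}{|u'|^2|u''|^2}\ge\eta^2\,\frac{\min\{|u'|^2,|u''|^2\}}\mu\ge\frac{\eta^2k}\mu\cdot\frac{d(k-d)}{k^2}.$$
The product of these bounds over $d$ is $(\eta^2k/\mu)^{k-1}(k!/k^k)^2\ge(\eta^2k/\mu)^ke^{-2k}$.

Whatever the order of selection, the stopping decisions contribute $2^{-k}$. The values contribute $\prod_{i\in\mathrm{supp}(u)}(4u_i^2)^{-1}\ge(k/4\mu)^k$, by the AM–GM inequality. The probability of outputting $u$ is therefore at least
$$\Big(\frac{\eta^2k^2}{8e^2\mu^2}\Big)^k\ge\Big(\frac{\eta k}{8\mu}\Big)^{2k}.\qquad∎$$

We now prove Theorem 3. For the absolute loss, $\mathcal L_t(\hat\beta_t)=\sqrt{2/\pi}\sqrt{1+e_t}$, so
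$$\min\{1,e_t\}\le4\big(\mathcal L_t(\hat\beta_t)-\mathcal L_t(\beta_t^*)\big).\tag{6}$$

Condition on the first $n_1$ samples of every worker, and assume the event of Lemma 2 for all $t$. Its complement contributes at most $m/p$ to Err. On this event, $\|\cdot\|_Q$ and $\|\cdot\|_{\Sigma_t}$ agree within a factor $D^2$ on $s$-sparse vectors. So $\langle\phi_u,x\rangle$ is a centered Gaussian of variance at most $1/4$, which satisfies the moment condition of Lemma 1.

Fix $t$. Round $\sqrt n\beta_t^*$ to the nearest $v\in\mathbb Z^p$, and put $\beta_t^\circ=v/\sqrt n$. Then $|\beta_t^\circ-\beta_t^*|^2\le s/n$, and consequently
$$\mathcal L_t(\beta_t^\circ)-\mathcal L_t(\beta_t^*)\le s/n,\qquad\|v\|_Q\le2D^2\sqrt n,\qquad|v|^2\le sM.$$
Split $v$ by Lemma 3, and assign each part $u$ to one coordinate $j\in S$ of its support. Set $\phi_{tj}=\phi_u$ and $B_{jt}=2D^2\|u\|_Q/\sqrt n$. For each unassigned $j\in S$, take the entry of $\mathcal D_{tj}$ given by the $j$-th basis vector, with coefficient $0$. Then
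$$\beta_t^\circ=\sum_{j\in S}B_{jt}\phi_{tj},\qquad\sum_jB_{jt}^2\le32D^8.$$
Since $k\log(\mu/k)\le k\log M+\mu/M$, the parts have total length at most $2s\log(8eM/\eta)$. The unassigned coordinates add at most $2s\log(8/\eta)$.

Lemma 1 now applies to the remaining $n-n_1\ge n/2$ samples, with $\omega$ uniform on $S$ and
$$R^2=32sD^8,\qquad\Gamma=4\log(8eM/\eta)\le C\log(D\kappa Ln/s).$$
Together with (6), it gives
$$\mathrm{Err}\le CD^5\sqrt{\frac sn\Big(\log\frac{\kappa Ln}s+\frac Lm\Big)}+\frac mp.$$
Finally, $n_1\ge n/3$ gives $D^5\le D_0^5p^{60s/n}$. ∎

## C Proof of Theorem 4

Take $c_0=10^{-5}$. All $o(1)$ terms are uniform as $p\to\infty$. A protocol can ignore samples, so we give each machine $n=\lfloor2\bar n\rfloor$ samples. The learning protocol uses at most $\bar n$ of them.

Put
$$r=\lfloor s/2\rfloor,\qquad N=\Big\lfloor\frac p{2r}\Big\rfloor,\qquad\rho^2=1-\frac1\kappa,\qquad k=\frac s{20m^2L^2},$$
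and define $\theta\in(0,1)$ by $(1-\theta^2)^r=1/(\kappa-1)$. Then $\theta^2\le3\log\kappa/s$ and $\bar n\ge c_0s/(mL)$. For large $p$, the hypotheses give
$$n\theta^2\le6c_0L,\qquad k\theta^2\le\frac1{20m^2L},\qquad\frac{(mL)^3}{20}\le k\le\frac n4,\qquad n\le sL,\tag{7}$$
as well as $mL\le p^{1/40}$, $N\ge p^{7/8}/2$ and $rN\ge p/4$.

### The hard instance

Index $\mathbb R^{rN}$ by $r$ blocks of size $N$, with basis vectors $\mathbf e_{i,j}$. Draw $J_1,\dots,J_r,J'_1,\dots,J'_r$ independently and uniformly from $[N]$. Set
$$w=\frac1{\sqrt r}\sum_i\mathbf e_{i,J_i'},\qquad v=\sum_i\theta(1-\theta^2)^{(i-1)/2}\,\mathbf e_{i,J_i}.$$
Thus $|w|=1$ and $|v|^2=1-1/(\kappa-1)$. All machines share $w$ and $v$.

To generate a sample, draw independent $g,h'\sim N(0,I_{rN})$, $\xi,\xi'\sim N(0,1)$ and $y\sim N(0,2)$. We define two laws, which differ in one hidden variable:
$$u=\langle v,g\rangle+\frac\xi{\sqrt{\kappa-1}}\quad\text{under }P_1,\qquad u=\xi\quad\text{under }P_0.$$
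Under both laws, set
$$h=\Big(\rho u+\frac{\xi'+y}{\sqrt\kappa}\Big)w+(I-ww^T)h',\qquad x=\frac{(h,g)}{\sqrt2}.$$
Any remaining coordinates of $x$ are independent $N(0,1/2)$ variables, which we treat as private randomness.

Given $(w,v)$, the law $P_1$ belongs to $\mathcal P(s,\kappa)$. Indeed, the covariance of $(h,g)$ is the identity except on the span of $(w,0)$ and $(0,v)$, where it equals
$$\begin{pmatrix}1+2/\kappa&\sqrt{1-2/\kappa}\\\sqrt{1-2/\kappa}&1\end{pmatrix}.$$
This matrix has eigenvalues $2$ and $2/\kappa$. Also,
$$\mathbb E[y\mid x]=\frac{\xi+\xi'+y}2=\frac{\sqrt\kappa}2\big(\langle w,h\rangle-\rho\langle v,g\rangle\big).$$
This predictor is $2r$-sparse and has variance 1, and the residual variance is 1.

Under $P_0$, given $w$, we have instead $\mathrm{Var}(y\mid x)=2/(1+2/\kappa)\ge1.9$. So a good predictor would distinguish $P_1$ from $P_0$. We show that short protocols cannot do this.

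Write $G_t,H_t,y_t,u_t$ for the $n$ stacked copies on machine $t$. From now on, $G,y,u$ denote the collections over all machines. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Given $(w,G,y)$, the law of $u$ is $\gamma^{\otimes m}$ under $P_0$. Under $P_1$ it is a mixture over $v$ that depends only on $G$, and we call it $\nu_G$.

### Large product sets keep their mass

Let $U$ and $K$ be the operator and kernel of (K4), with parameter $\theta$.

**Lemma 5.** *Let $g_{tj}\sim\gamma$ be independent, for $t\in[m]$ and $j\in[N]$. Then*
$$\mathbb E\sup_{f_1,\dots,f_m}\Big(1-\frac1N\sum_j\prod_tUf_t(g_{tj})\Big)_+\le Cp^{-3/20},$$
*where each $f_t$ ranges over probability densities with respect to $\gamma$ that are bounded by $e^k$.*

*Proof.* Put $A=p^{3/16}$ and define
$$\tilde Uf(g)=\int\min\{K(g,z),A\}f(z)\,d\gamma(z),\qquad\psi_f=\min\{\tilde Uf,\,1+1/m\}.$$
Since $0\le\psi_f\le Uf$, it suffices to prove the bound with $\psi_f$ in place of $Uf$.

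*The mean.* If $|z|^2\le4n$, then (K4) gives $\mathbb E_gK(g,z)^2\le e^{5n\theta^2}$. With (K1), it follows that
$$\mathbb E(Uf-\tilde Uf)\le e^{5n\theta^2}/A+e^{k-0.8n}.$$
Next let $q=1+4mL$. Hypercontractivity gives $\|Uf\|_q\le\|f\|_{1+\theta^2(q-1)}\le e^{k\theta^2(q-1)}$. By (7), $k\theta^2q\le1/(4m)$. Using $\log(1+1/m)\ge1/(2m)$, we get
$$\mathbb E\big[Uf\,\mathbf 1\{Uf>1+1/m\}\big]\le(1+1/m)^{1-q}e^{k\theta^2q(q-1)}\le1/p.$$
Since $\mathbb EUf=1$, independence over $t$ gives
$$\mathbb E\prod_t\psi_{f_t}(g_{t1})\ge1-m\big(p^{30c_0}/A+e^{k-0.8n}+1/p\big)\ge1-Cp^{-3/20}.$$

*The uniform deviation.* Each superlevel set of $K(\cdot,z)$ at a positive level is a Euclidean ball or empty. So $\tilde Uf/A$ is a mixture of indicators of such sets. By (K2), the class $\{\tilde Uf\}$ has Rademacher complexity at most $CA\sqrt{n/N}$.

The map $z\mapsto\prod_t\min\{(z_t)_+,1+1/m\}$ is $e\sqrt m$-Lipschitz on $\mathbb R^m$. By symmetrization and (K3), the expected uniform deviation of $\frac1N\sum_j\prod_t\psi_{f_t}(g_{tj})$ from its mean is at most
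$$Cm^{3/2}A\sqrt{n/N}\le C(mL)^{3/2}p^{-3/16}\le Cp^{-3/20}.\qquad∎$$

**Lemma 6.** *There is $\chi(G)\ge0$ with $\mathbb E\chi=o(1)$ such that, for all measurable $f_t:\mathbb R^n\to[0,1]$,*
$$\int\prod_tf_t(u_t)\,d\nu_G\ge(1-\chi)\prod_t\int f_t\,d\gamma-re^{-k}.$$

*Proof.* Let $g_{tij}$ be column $(i,j)$ of $G_t$. For fixed $G$ and $0\le d\le r$, let $\nu_d$ be the joint law of
$$u_t=\sum_{i\le d}\theta(1-\theta^2)^{(i-1)/2}g_{tiJ_i}+(1-\theta^2)^{d/2}\xi_t,\qquad t\in[m],$$
with independent $\xi_t\sim\gamma$. Then $\nu_0=\gamma^{\otimes m}$ and $\nu_r=\nu_G$. Let $\chi_d\in[0,1]$ be the supremum in Lemma 5, evaluated on the columns of block $d$.

Condition on $J_1,\dots,J_{d-1}$. Under $\nu_{d-1}$, the vector $u_t$ is a fixed affine function of $\xi_t$. Under $\nu_d$, it is the same affine function of $\theta g_{tdJ_d}+\sqrt{1-\theta^2}\,\xi_t$. Let $f_t'$ be $f_t$ composed with this function. The two conditional integrals are then
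$$\prod_t\int f_t'\,d\gamma\qquad\text{and}\qquad\frac1N\sum_j\prod_tUf_t'(g_{tdj}).$$
If the first is at least $e^{-k}$, each $f'_t/\int f_t'\,d\gamma$ is a density bounded by $e^k$. The second is then at least $1-\chi_d$ times the first. In either case, averaging gives
$$\int\prod_tf_t\,d\nu_d\ge(1-\chi_d)\int\prod_tf_t\,d\nu_{d-1}-e^{-k}.$$
Iterate, and take $\chi=\sum_d\chi_d$. By Lemma 5, $\mathbb E\chi\le Cp^{1/8-3/20}=o(1)$. ∎

### Short transcripts carry little information about $u$

Let $\Pi$ be the transcript of a protocol that writes at most $T$ bits. Let $\Omega$ consist of $w,G,y$ and the public randomness.

**Lemma 7.** *Under $P_0$, we have $I(u;\Pi\mid\Omega)\le mL+20Tp^{\varepsilon-1}$.*

*Proof.* Under $P_0$ we can write
$$H_t=Z_t+\kappa^{-1/2}y_tw^T,\qquad u_t=\rho Z_tw+\kappa^{-1/2}\zeta_t,$$
where $Z_t$ and $\zeta_t$ have independent standard Gaussian entries and are independent of $\Omega$.

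Condition throughout on $G$, $y$ and the public randomness. On each machine, change the orthonormal basis of $\mathbb R^n$ so that $y_t$ points along the first axis. Let $F_t$ be the first row of $H_t$, and let $F=(F_t)_t$. Stack the other rows into a standard Gaussian matrix $Z'$, and let $u',\zeta'$ be the corresponding entries of $u,\zeta$.

Given $(F,w)$, the first entries of the $u_t$ are independent of $(u',\Pi)$. Therefore
$$I(u;\Pi\mid w)\le I(u;F\mid w)+I(u';\Pi\mid F,w),\qquad I(u;F\mid w)=\frac m2\log\kappa.\tag{8}$$

*The posterior of $w$.* Put $\Lambda=|y|/\sqrt{\kappa r}$ and $\bar F=\sum_t|y_t|F_t/|y|$. Then $\bar F$ is a standard Gaussian vector, shifted by $\Lambda$ on the support of $w$. Given $F$, the indices $J_i'$ are independent, with
$$P_0(J_i'=j\mid F)\propto e^{\Lambda\bar F_{ij}}.$$
Call $(y,F)$ good if $|y|^2\le8mn$ and $\|\bar F\|_\infty\le\Lambda+2\sqrt L$. This fails with probability at most $3/p$. So the bad pairs contribute at most $3T/p$ to the average of (8).

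For a good pair, $\Lambda^2\le24mn/(\kappa s)\le48c_0\varepsilon^2L$. Every posterior probability above is then at most
$$e^{2\Lambda(\Lambda+2\sqrt L)}/N\le\pi_*:=p^\varepsilon/N.$$
Fix a good pair. Let $\bar w=\mathbb E[w\mid F]$ and $w'=w-\bar w$. Independence across blocks gives
$$|\bar w|^2\le\pi_*,\qquad\mathbb E[w'w'^T\mid F]\preceq(\pi_*/r)I.$$
Since $\pi_*\le2p^{-3/4}$, we have $|w'|\ge1/2$ and $mn\kappa\pi_*\le1$.

*The remaining rows.* Write $u'=\rho Z'w'+V$, where $V=\rho Z'\bar w+\kappa^{-1/2}\zeta'$. Given $F$, the vector $w$ is independent of $(Z',V,\Pi)$, and $V-Z'-\Pi$ is a Markov chain. The Gaussian channel formula gives $I(V;Z')\le mn\kappa\pi_*/2\le1$. Applying (K5) to $w'/|w'|$,
$$\begin{aligned}I(u';\Pi\mid w)&\le I(V;\Pi)+I(Z'w';\Pi,V\mid w)\\&\le1+\frac{4\pi_*}r\,I(Z';\Pi,V)\\&\le1+16p^{\varepsilon-1}(T+1).\end{aligned}$$
Substituting in (8) and averaging proves the lemma. ∎

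### Completing the proof

Given $(\Omega,u)$, the machines' inputs are independent, with the same law under $P_0$ and $P_1$. The law of machine $t$'s input involves $u$ only through $u_t$. The probability of a transcript is a product of one factor per machine, so
$$P(\Pi=\tau\mid\Omega,u)=\prod_tf_{t,\tau}(u_t)$$
for some functions $f_{t,\tau}$, depending on $\Omega$, with values in $[0,1]$.

Fix $(\Omega,\tau)$ with $P_0(\tau\mid\Omega)>0$. Normalize $f_{t,\tau}$ to a density $\bar f_t$ with respect to $\gamma$, and put $\Delta_t=\int\bar f_t\log\bar f_t\,d\gamma$. Then $\mathbb E_0\sum_t\Delta_t=I(u;\Pi\mid\Omega)$. Let $a=k/(2m)$. Since $x\log x\ge-1$,
$$\int\bar f_t\,\mathbf 1\{\bar f_t>e^a\}\,d\gamma\le(\Delta_t+1)/a.$$
Apply Lemma 6 to the functions $e^{-a}\bar f_t\mathbf 1\{\bar f_t\le e^a\}$, and multiply by $e^{ma}$. This gives
$$\frac{P_1(\tau\mid\Omega)}{P_0(\tau\mid\Omega)}=\int\prod_t\bar f_t\,d\nu_G\ge1-\chi-\frac{2m}k\sum_t(\Delta_t+1)-re^{-k/2}.$$
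The law of $\Omega$ is the same under both hypotheses. If $T\le2c_0sp^{1-\varepsilon}/(m^3L^2)$, then Lemma 7 and (7) bound the total variation distance between the two laws of $(\Omega,\Pi)$ by
$$\mathbb E\chi+\frac{2m}k\big(I(u;\Pi\mid\Omega)+m\big)+re^{-k/2}\le1600c_0+o(1)\le0.1.\tag{9}$$

Now take a protocol as in the theorem, and fix $t$. Append one bit: machine $t$ reports whether $\hat\beta_t$ has mean squared residual at most $1.8$ on its unused samples. Given $(w,v,\hat\beta_t)$, these residuals are independent centered Gaussians. Their variance is at least $1.9$ under $P_0$, and equals $1+e_t$ under $P_1$.

For large $p$, the report is positive with probability at most $0.01$ under $P_0$. Under $P_1$, it is positive with probability at least $0.99\,P_1(e_t\le0.7)$. By (9), $P_1(e_t\le0.7)\le1/9$, and so $\mathbb E_1\min\{1,e_t\}>1/2$. This holds for every $t$. Hence some fixed $(w,v)$ gives $\mathrm{Err}\ge1/2$. ∎

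## D Proofs of Proposition 1, Theorem 1 and Corollary 1

**Proposition 1.** For the upper bounds, minimize the empirical average of the loss $\mathbf 1\{|y-\langle\beta_t,x\rangle|>1\}$, over predictors with a common support of size $s$ and $|\beta_t|\le\sqrt\kappa$.

For a fixed support, (K2) bounds the expected uniform deviation of the task-averaged loss by $C\sqrt{s/n}$. One sample changes this deviation by at most $1/(mn)$. By the bounded differences inequality, maximizing over supports adds at most $C\sqrt{sL/(mn)}$. The population loss of task $t$ is $P((1+e_t)\chi_1^2>1)$, which exceeds its minimum by at least $c\min\{1,e_t\}$. Thus
$$\mathrm{Err}\le C\sqrt{s(1+L/m)/n}.$$
The case $m=1$, run on each machine, gives the local bound.

To use finitely many bits, clip each data entry to $[-p,p]$ and round it to a multiple of $p^{-2}$. This takes $O(npL)$ bits per machine. Unless clipping occurs, every residual moves by at most $1/p$, so population losses change by $O(1/p)$. The deviation bound is distribution-free and still applies.

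For the lower bounds, take identical tasks with $\Sigma=I$. The Gilbert–Varshamov argument gives $e^{csL}$ unit vectors, each with $s$ entries equal to $s^{-1/2}$, whose pairwise inner products are at most $0.1$. An estimate with $e_t<0.45$ identifies the true vector. The divergence between two of the resulting laws is at most 1 per sample. By Fano's inequality, $\mathrm{Err}>1/4$ unless the estimates depend on $\Omega(sL)$ samples. There are $mn$ samples in total, and each estimate depends on only $n$ of them when $b=0$. ∎

**Theorem 1.** For the first upper bound, apply Theorem 2 to the features $x/2$, with the absolute loss. Since $|\beta_t^*|^2\le\kappa$, we may take $R=2\sqrt{s\kappa}$. By (6) and $m\le L$, we get $n^*(2p)\le Cs\kappa L/m$.

For the second, take $n=\lceil C_1sL/\log m\rceil$ in Theorem 3, with $C_1\ge480$. Then $p^{60s/n}\le m^{1/8}$. For large $p$, we also have $\log(\kappa Ln/s)\le2\sqrt L\le2L/\sqrt m$. Therefore
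$$\mathrm{Err}\le Cm^{1/8}\sqrt{\frac{3\log m}{C_1\sqrt m}}+\frac mp,$$
which is at most $1/4$ when $C_1$ is a large absolute constant.

For the lower bound with $\kappa<40$, use Proposition 1. For $\kappa\ge40$, apply Theorem 4 with condition number $\kappa'=\min\{\kappa,40m\}$ and $\varepsilon=\alpha^2/2$. Its communication hypothesis holds for large $p$, because $mb\le Lps^{1-\alpha}$ and $p^\varepsilon\le s^{\alpha/2}$. Since $\log\kappa'\le7\log m$, we obtain
$$n^*(b)\ge c\,\alpha^4sL\min\{\kappa/m,\,1/\log m\}.\qquad∎$$

**Corollary 1.** The second upper bound above did not use $s\ge p^\alpha$, and it gives $n^*(2p)\le CsL/\log L$. Theorem 4 with $\varepsilon=1/L$ gives the matching lower bound for $b\le sp/L^7$. The last claim is Proposition 1. ∎

## E Collection of known results

**(K1) Gaussian tails and nets [22].** For $x>0$, $P(\chi_n^2\le nx)\le(ex)^{n/2}$. Also $P(\chi_n^2>4n)\le e^{-0.8n}$. An $n\times s$ standard Gaussian matrix has norm above $\sqrt n+\sqrt s+x$ with probability at most $e^{-x^2/2}$. For $\delta\le1$, the unit sphere of $\mathbb R^s$ has a $\delta$-net of size at most $(3/\delta)^s$.

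**(K2) VC classes [22].** On $N$ independent samples, a class of VC dimension $d$ has Rademacher complexity and expected uniform deviation at most $C\sqrt{d/N}$. Balls and slabs in $\mathbb R^n$ have VC dimension $O(n)$.

**(K3) Vector contraction [19].** Let $\Phi:\mathbb R^m\to\mathbb R$ be $\Lambda$-Lipschitz, and let $f$ range over a class of $\mathbb R^m$-valued functions. For independent random signs,
$$\mathbb E\sup_f\sum_j\sigma_j\Phi(f(x_j))\le\sqrt2\,\Lambda\,\mathbb E\sup_f\sum_{j,t}\sigma_{jt}f_t(x_j).$$

**(K4) Mehler's formula and hypercontractivity [3, 21].** Let $Uf(g)=\mathbb Ef(\theta g+\sqrt{1-\theta^2}\,\xi)$ with $\xi\sim\gamma$. Then $Uf(g)=\int K(g,z)f(z)\,d\gamma(z)$, where
$$K(g,z)=(1-\theta^2)^{-n/2}\exp\frac{2\theta\langle g,z\rangle-\theta^2|g|^2-\theta^2|z|^2}{2(1-\theta^2)},$$
$$\int K(g,z)^2\,d\gamma(g)=(1-\theta^4)^{-n/2}\exp\frac{\theta^2|z|^2}{1+\theta^2}.$$
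For $q>1$, we have $\|Uf\|_q\le\|f\|_{1+\theta^2(q-1)}$, with norms taken with respect to $\gamma$.

**(K5) Gaussian subadditivity of entropy [7].** Let $Z$ be a standard Gaussian matrix and $Y$ any random variable. Let $a$ be a finitely supported random unit vector, independent of $(Z,Y)$, with $\mathbb Eaa^T\preceq\delta I$. Then
$$I(Za;Y\mid a)\le\delta\,I(Z;Y).$$

We recall the argument for this form. Condition on $Y$, and run the Ornstein–Uhlenbeck flow from the conditional law of $Z$. By de Bruijn's identity [3], the relative entropy to the standard Gaussian is the time integral of $\mathbb E\|\mathsf S\|_F^2$, where $\mathsf S$ is the gradient of the logarithm of the relative density. The corresponding gradient for $Za$ is $\mathbb E[\mathsf Sa\mid Za]$. By Jensen's inequality, its second moment averaged over $a$ is at most $\delta\,\mathbb E\|\mathsf S\|_F^2$. Integrate over time and average over $Y$.
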